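\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assum}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}

\title{A Duality Gap Proof of Convergence for the Maximum Entropy on the Mean Method with Data-Driven Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the main results of King-Roskamp, Choksi and Hoheisel on the maximum entropy on the mean (MEM) method with data-driven priors: almost sure convergence, stability in the prior, and a rate in expectation. The proofs rest on one inequality, which bounds the distance from the computed reconstruction to any test point by a duality gap. It replaces epi-convergence, empirical process theory and the perturbation analysis of empirical dual solutions. We recover the rate $n^{-1/2}$, recently proved for smooth fidelity terms, and extend it to all closed proper convex fidelity terms satisfying the usual qualification condition.
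\end{abstract}

\section{Introduction}

Denoising, deblurring and many other reconstruction tasks ask for a vector $x\in\R^d$ given an observation
\begin{equation}\label{eq:lip}
b=Cx+\eta ,
\end{equation}
where $C\in\R^{m\times d}$ is known and $\eta$ is noise. The \emph{maximum entropy on the mean} (MEM) method regularizes \eqref{eq:lip} with a prior distribution, which can be built from examples. The method goes back to Jaynes \cite{Jaynes}; see \cite{LBD,Rioux,Vaisbourd} for its development and its use in imaging.

We recall how it works. For a prior $\mu$ on a compact set $\X\subset\R^d$, let $L_\mu(y)=\log\int e^{\ip yx}\,d\mu(x)$. Let $\kappa_\mu(x)$ be the infimum of the Kullback--Leibler divergence $\mathrm{KL}(Q\Vert\mu)$ over probability measures $Q$ with mean $x$. Given $\alpha>0$ and a convex fidelity term $g$, such as $\frac12\|\cdot-b\|^2$, the MEM problem and its dual are
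\begin{align}
\min_{x\in\R^d}\ \psi_\mu(x)&:=\alpha g(Cx)+\kappa_\mu(x),\tag{P}\\
\min_{z\in\R^m}\ \phi_\mu(z)&:=\alpha g^*(-z/\alpha)+L_\mu(C^Tz).\tag{D}
\end{align}
A solution $\bar z_\mu$ of (D) gives the solution $\bar x_\mu=\nabla L_\mu(C^T\bar z_\mu)$ of (P). In practice one replaces $\mu$ by another prior $\nu$, usually the empirical measure $\mu_n$ of $n$ samples, solves the dual to accuracy $\varepsilon$, and applies the same formula. How far is the result from $\bar x_\mu$?

King-Roskamp, Choksi and Hoheisel \cite{KCH} answer with three main theorems.
\begin{itemize}
\item[(A)] For general $g$ and $\varepsilon_n\downarrow0$, almost surely, the empirical reconstructions tend to $\bar x_\mu$ along every subsequence on which the approximate dual solutions converge. The whole sequence does so if the dual solution is unique \cite[Theorem 3.9]{KCH}.
\item[(B)] For quadratic $g$ and injective $C$, the error is bounded explicitly in terms of $\varepsilon$ and the uniform distance between $L_\mu\circ C^T$ and $L_\nu\circ C^T$ on a ball \cite[Theorem 4.7]{KCH}.
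\item[(C)] In the setting of (B), the expected error for $\nu=\mu_n$ is $O(n^{-1/4}+\sqrt\varepsilon)$, uniformly in $\mu$ \cite[Theorem 5.5]{KCH}.
\end{itemize}
Their proofs use epi-consistency, Attouch's theorem, epigraphical distances and a Donsker-type bound.

The closest later work is that of King-Roskamp, Rioux, Choksi and Hoheisel \cite[Theorem 3.1]{KRCH}. It improves (C) to $O(n^{-1/2}+\sqrt\varepsilon)$ for any $C$ and any convex $g$ with Lipschitz gradient, and it is the simplest earlier proof of (C) known to us. Its argument is elementary but has several stages. One estimates how $\nabla L_\mu$ depends on $\mu$, deduces stability of dual solutions from strong convexity of (D), and derives a rate for them. One then compares approximate with exact dual solutions and transfers the estimates to the primal side.

Our observation is that the empirical dual solution need not be located at all. Lemma~\ref{lem:gap} bounds the distance from the reconstruction to any point $x$ by the duality gap at a pair $(x,z)$ of our choosing. This gap is the sum of a fidelity part and a prior part. We take $z=\bar z_\mu$ and choose $x$ to make one of the two parts vanish.

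The lemma is proved in Section~\ref{sec:tools}. In Section~\ref{sec:as} we make the fidelity part vanish and obtain (A) for the whole sequence, without assuming dual uniqueness. Section~\ref{sec:quad} gives (B). In Section~\ref{sec:rate} we make the prior part vanish and obtain (C) with the rate $n^{-1/2}$ (Theorem~\ref{thm:smooth}). That proof consists of the lemma, Taylor's inequality for $g$ and one variance computation, and it can be read directly after Section~\ref{sec:tools}. Since we do not rely on strong convexity of (D), we also obtain the rate $n^{-1/2}$ for nonsmooth and extended-valued $g$ (Theorem~\ref{thm:general}), which to our knowledge is new. The statements of \cite{KCH,KRCH} on convergence of dual solutions are neither used nor reproved.

\begin{remark}[Origin of the ingredients]
Lemma~\ref{lem:gap} combines two classical ideas: the duality between smoothness and strong convexity \cite[Proposition 12.60]{RW}, which here is Pinsker's inequality for means, and the duality gap as an error certificate \cite{Repin}. Duality also underlies the guarantees for regularized maximum entropy in \cite{DPS}, where the sample enters through the constraints. The global Lipschitz bound on $\nabla L_\nu$, and the idea of evaluating sample averages only at $\bar z_\mu$, already appear in \cite{KRCH}. The reweighting in Section~\ref{sec:as} is linear calibration from survey sampling \cite{DS}. Section~\ref{sec:quad} is a form of the standard quadratic growth argument \cite[Section 4.4]{BS}. The test point in Section~\ref{sec:rate} is a self-normalized importance sampling estimator \cite{APSS}.
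\end{remark}

\noindent\emph{Notation:} $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix, and $\sigma_{\min}(C)=\min_{\|x\|=1}\|Cx\|$. The Borel probability measures on $\X$ form the set $\mathcal P(\X)$. We put $R:=\max_{x\in\X}\|x\|$ and assume $R>0$, since otherwise every reconstruction is $0$.

\section{Convex duality and the MEM method for the problem (\ref{eq:lip})}\label{sec:tools}

\subsection{Facts from convex analysis}

Let $f$ and $k$ be closed, proper and convex on $\R^d$ and $\R^m$, and write $f^*(y)=\sup_x\{\ip yx-f(x)\}$. We use three textbook facts.
\begin{itemize}
\item \emph{Fenchel--Young} \cite[Theorem 23.5]{Rock}: $f(x)+f^*(y)\ge\ip yx$. Equality is equivalent to $y\in\partial f(x)$, and also to $x\in\partial f^*(y)$.
\item \emph{Sum rule} \cite[Theorem 23.8]{Rock}: $\partial(f+h)=\partial f+\nabla h$ if $h$ is finite, convex and differentiable.
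\item \emph{Dual attainment} \cite[Corollary 31.2.1]{Rock}: if $0\in\operatorname{int}(\dom k-C\dom f)$, then $z\mapsto k^*(-z)+f^*(C^Tz)$ has a minimizer.
\end{itemize}

\subsection{The MEM problem and its duality gap}

Throughout, $g$ is closed, proper and convex. Let $\nu\in\mathcal P(\X)$. Differentiation under the integral shows that $\nabla L_\nu(y)$ and $\nabla^2L_\nu(y)$ are the mean and the covariance of the probability measure $e^{\ip yx-L_\nu(y)}d\nu(x)$ on $\X$. Hence
\begin{equation}\label{eq:hess}
\|\nabla L_\nu(y)\|\le R,\qquad 0\preceq\nabla^2L_\nu(y)\preceq R^2I\qquad(y\in\R^d).
\end{equation}
As in \cite{KCH,KRCH}, we use the classical identity $\kappa_\nu=L_\nu^*$ for compactly supported $\nu$ \cite[Theorem 5.2]{DV}.

The duality gap splits as
\begin{equation}\label{eq:split}
\psi_\nu(x)+\phi_\nu(z)=G(x,z)+H_\nu(x,z),
\end{equation}
where, with $y=C^Tz$, the \emph{fidelity part} and the \emph{prior part} are
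\begin{align}
G(x,z)&:=\alpha g(Cx)+\alpha g^*(-z/\alpha)+\ip z{Cx},\notag\\
H_\nu(x,z)&:=\kappa_\nu(x)+L_\nu(y)-\ip yx
=\sup_{u\in\R^d}\big\{\ip ux-L_\nu(y+u)+L_\nu(y)\big\}.\label{eq:H}
\end{align}
By Fenchel--Young both parts are nonnegative, and
\begin{equation}\label{eq:zero}
G(x,z)=0\iff -z/\alpha\in\partial g(Cx),\qquad
H_\nu(x,z)=0\iff x=\nabla L_\nu(C^Tz).
\end{equation}
We keep the standing hypothesis of \cite{KCH} on the true prior $\mu$. It holds for every prior when $g$ is finite-valued.

\begin{assum}\label{ass}
$0\in\operatorname{int}(\dom g-C\dom\kappa_\mu)$.
\end{assum}

Its only role is to provide a minimizer $\bar z_\mu$ of $\phi_\mu$. Fix one and put $\bar x_\mu:=\nabla L_\mu(C^T\bar z_\mu)$. The sum rule gives $C\bar x_\mu\in\partial g^*(-\bar z_\mu/\alpha)$, so
\begin{equation}\label{eq:opt}
G(\bar x_\mu,\bar z_\mu)=H_\mu(\bar x_\mu,\bar z_\mu)=0 .
\end{equation}
By \eqref{eq:split} and \eqref{eq:zero} with $z=\bar z_\mu$, the point $\bar x_\mu$ is the unique solution of (P).

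\subsection{Approximate and empirical priors}

Let $\nu\in\mathcal P(\X)$ and $\varepsilon\ge0$. An \emph{$\varepsilon$-reconstruction} for $\nu$ is a point
\[
\bar x_{\nu,\varepsilon}=\nabla L_\nu(C^Tz_\varepsilon),\qquad\text{where}\quad \phi_\nu(z_\varepsilon)\le\inf\phi_\nu+\varepsilon .
\]

\begin{lemma}\label{lem:gap}
Every $\varepsilon$-reconstruction satisfies, for all $x\in\R^d$ and $z\in\R^m$,
\[
\|\bar x_{\nu,\varepsilon}-x\|^2\le2R^2\big(\varepsilon+G(x,z)+H_\nu(x,z)\big).
\]
\end{lemma}

\begin{proof}
Let $y=C^Tz_\varepsilon$. By \eqref{eq:hess}, $L_\nu(y+u)-L_\nu(y)\le\ip u{\bar x_{\nu,\varepsilon}}+\frac{R^2}2\|u\|^2$ for all $u$. Using \eqref{eq:H}, then $G\ge0$, then the definition of $z_\varepsilon$, we get
\begin{align*}
\frac{\|x-\bar x_{\nu,\varepsilon}\|^2}{2R^2}
&=\sup_u\Big\{\ip u{x-\bar x_{\nu,\varepsilon}}-\frac{R^2}2\|u\|^2\Big\}\le H_\nu(x,z_\varepsilon)\\
&\le\psi_\nu(x)+\phi_\nu(z_\varepsilon)\le\psi_\nu(x)+\phi_\nu(z)+\varepsilon .
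\end{align*}
Now apply \eqref{eq:split}.
\end{proof}

For the empirical prior, let $X_1,X_2,\dots$ be i.i.d.\ with law $\mu$, let $\mu_n=\frac1n\sum_{i=1}^n\delta_{X_i}$, and write $\bar x_{n,\varepsilon}$ for $\bar x_{\mu_n,\varepsilon}$. Set
\[
w_i:=e^{\ip{C^T\bar z_\mu}{X_i}},\qquad Y_i:=X_i-\bar x_\mu,\qquad
S_n:=\frac1n\sum_{i=1}^nw_iY_i,\qquad W:=e^{R\|C^T\bar z_\mu\|}.
\]
Then $W^{-1}\le w_i\le W$ and $\|Y_i\|\le2R$. The definition of $\bar x_\mu$ reads $\bar x_\mu=\E[w_1X_1]/\E w_1$, so the independent vectors $w_iY_i$ have mean zero. Therefore
\begin{equation}\label{eq:var}
\E\|S_n\|\le\big(\E\|S_n\|^2\big)^{1/2}=\Big(\frac1n\E\|w_1Y_1\|^2\Big)^{1/2}\le\frac{2RW}{\sqrt n}.
\end{equation}

We will bound the errors of all $\varepsilon$-reconstructions for $\mu_n$ by a single random variable. Our bounds in expectation thus hold for every measurable choice of $\bar x_{n,\varepsilon}$, and for arbitrary choices if $\E$ is read as outer expectation.

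\section{Almost sure convergence of the reconstructions}\label{sec:as}

Here $g$ is general, and we test Lemma~\ref{lem:gap} at $(\bar x_\mu,\bar z_\mu)$, where the fidelity part vanishes. To bound the prior part, we adjust the weights $w_i$ slightly so that the weighted sample mean is exactly $\bar x_\mu$.

Put $A_n:=\frac1n\sum_{i=1}^nw_iY_iY_i^T$ and $A:=\E[w_1Y_1Y_1^T]$. Let $V$ be the range of $A$, and let $\lambda$ be its smallest positive eigenvalue (take $\lambda=1$ if $A=0$). Since $\E[w_i\ip v{Y_i}^2]=0$ for $v\in\ker A=V^\perp$, almost surely all the $Y_i$ lie in $V$. Define
\[
\tau_n:=\frac{\|A_n-A\|+4R\|S_n\|}{\lambda}.
\]

\begin{lemma}\label{lem:path}
If $Y_1,\dots,Y_n\in V$, then for all $\varepsilon\ge0$, every $\varepsilon$-reconstruction for $\mu_n$ satisfies
\[
\|\bar x_{n,\varepsilon}-\bar x_\mu\|\le4R\tau_n+R\sqrt{2\varepsilon}.
\]
\end{lemma}

\begin{proof}
The left side is at most $2R$ by \eqref{eq:hess}, so we may assume $\tau_n\le\frac12$. Then $A_n$ maps $V$ into itself and $A_n\succeq\frac\lambda2I$ on $V$. As $S_n\in V$, there is $a\in V$ with $A_na=-S_n$ and $\|a\|\le2\|S_n\|/\lambda$. The numbers $s_i:=\ip a{Y_i}$ satisfy
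\[
|s_i|\le\tau_n,\qquad \sum_{i=1}^nw_i(1+s_i)Y_i=n(S_n+A_na)=0 .
\]
For $s\ge-1$ and $t\in\R$ we have $e^t\ge(1+s)e^{t-s}\ge(1+s)(1+t-s)=1-s^2+(1+s)t$. Take $s=s_i$ and $t=\ip u{Y_i}$, multiply by $w_i$ and sum. The terms linear in $u$ cancel, leaving
\[
\sum_{i=1}^nw_ie^{\ip u{Y_i}}\ge(1-\tau_n^2)\sum_{i=1}^nw_i\qquad(u\in\R^d).
\]
Hence, by \eqref{eq:H},
\[
H_{\mu_n}(\bar x_\mu,\bar z_\mu)=\sup_u\Big\{-\log\frac{\sum_iw_ie^{\ip u{Y_i}}}{\sum_iw_i}\Big\}\le-\log(1-\tau_n^2)\le2\tau_n^2 .
\]
Since $G(\bar x_\mu,\bar z_\mu)=0$, Lemma~\ref{lem:gap} gives $\|\bar x_{n,\varepsilon}-\bar x_\mu\|^2\le2R^2\varepsilon+4R^2\tau_n^2$, and the claim follows.
\end{proof}

\begin{theorem}\label{thm:as}
There is an event of probability one on which the following holds. For every sequence $\varepsilon_n\to0$ of nonnegative numbers and every choice of $\varepsilon_n$-reconstructions for $\mu_n$, we have $\bar x_{n,\varepsilon_n}\to\bar x_\mu$.
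\end{theorem}

\begin{proof}
By the strong law of large numbers, $S_n\to0$ and $A_n\to A$ almost surely. So with probability one $\tau_n\to0$ and all the $Y_i$ lie in $V$. Apply Lemma~\ref{lem:path}.
\end{proof}

This contains both assertions of (A). On the same event, $\varepsilon$-reconstructions exist for every $\varepsilon>0$ once $\tau_n\le\frac12$. Indeed, the gap at $(\bar x_\mu,\bar z_\mu)$ is then finite, so $\inf\phi_{\mu_n}\ge-\psi_{\mu_n}(\bar x_\mu)>-\infty$.

\section{Stability in the prior for quadratic fidelity}\label{sec:quad}

In this section $g=\frac12\|\cdot-b\|^2$. Then $\alpha g^*(-z/\alpha)=\frac1{2\alpha}\|z\|^2-\ip bz$, and so
\begin{equation}\label{eq:Gquad}
G(x,z)=\frac\alpha2\,\|Cx-b+z/\alpha\|^2 .
\end{equation}
Following \cite{KCH}, we compare two priors through
\[
D_\rho(\nu,\mu):=\max_{\|z\|\le\rho}\big|L_\mu(C^Tz)-L_\nu(C^Tz)\big|=\max_{\|z\|\le\rho}|\phi_\mu(z)-\phi_\nu(z)| .
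\]

\begin{theorem}\label{thm:stab}
Let $\operatorname{rank}C=d$ and $\rho\ge\alpha(\|b\|+R\|C\|)$. For all $\mu,\nu\in\mathcal P(\X)$ and $\varepsilon\ge0$, every $\varepsilon$-reconstruction for $\nu$ satisfies
\[
\|\bar x_{\nu,\varepsilon}-\bar x_\mu\|\le\frac{\sqrt{2D_\rho(\nu,\mu)}}{\sqrt\alpha\,\sigma_{\min}(C)}+R\sqrt{2\varepsilon}.
\]
\end{theorem}

\begin{proof}
As $g$ is finite, \eqref{eq:opt} holds for both priors. By \eqref{eq:Gquad}, $\bar z_\mu=\alpha(b-C\bar x_\mu)$ and $\bar z_\nu=\alpha(b-C\bar x_\nu)$, so both vectors have norm at most $\rho$. From \eqref{eq:Gquad}, \eqref{eq:split} and \eqref{eq:opt},
\[
\frac\alpha2\|C(\bar x_\mu-\bar x_\nu)\|^2=G(\bar x_\mu,\bar z_\nu)\le\psi_\mu(\bar x_\mu)+\phi_\mu(\bar z_\nu)=\phi_\mu(\bar z_\nu)-\phi_\mu(\bar z_\mu).
\]
Exchanging $\mu$ and $\nu$ and adding gives
\[
\alpha\,\sigma_{\min}(C)^2\|\bar x_\mu-\bar x_\nu\|^2\le(\phi_\mu-\phi_\nu)(\bar z_\nu)-(\phi_\mu-\phi_\nu)(\bar z_\mu)\le2D_\rho(\nu,\mu).
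\]
Finally, Lemma~\ref{lem:gap} at $(\bar x_\nu,\bar z_\nu)$ gives $\|\bar x_{\nu,\varepsilon}-\bar x_\nu\|\le R\sqrt{2\varepsilon}$.
\end{proof}

With $\sigma=\sigma_{\min}(C)$, the bound in (B) is
\begin{equation}\label{eq:old}
\frac{D_\rho(\nu,\mu)}{\alpha\sigma}+\frac{2\sqrt{2D_\rho(\nu,\mu)}}{\sqrt\alpha\,\sigma}
+\Big(K\|C\|\sqrt{2\alpha}+\frac2{\sqrt\alpha\,\sigma}\Big)\sqrt\varepsilon ,
\end{equation}
for some $K$ independent of $\mu$ and $\nu$. It is asserted for $\rho>\rho_0$ and $\varepsilon\le\rho-\rho_0$, where $\rho_0\ge2\alpha(\|b\|+R\|C\|)$. Theorem~\ref{thm:stab} implies it with $K=R/(\sqrt\alpha\,\|C\|)$.

\section{Rates in the sample size $n$}\label{sec:rate}

We now test Lemma~\ref{lem:gap} at the point where the prior part vanishes. The matrix $C$ is arbitrary.

\begin{theorem}\label{thm:smooth}
Let $g:\R^m\to\R$ be convex with $\ell$-Lipschitz gradient. For all $\mu\in\mathcal P(\X)$, $n\ge1$ and $\varepsilon\ge0$,
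\[
\E\|\bar x_{n,\varepsilon}-\bar x_\mu\|\le\big(1+R\|C\|\sqrt{\alpha\ell}\,\big)\frac{2RW^2}{\sqrt n}+R\sqrt{2\varepsilon}.
\]
Moreover, $\log W\le\alpha R\|C\|\big(\|\nabla g(0)\|+\ell R\|C\|\big)$ for every $\mu$.
\end{theorem}

\begin{proof}
By \eqref{eq:zero} and \eqref{eq:opt}, $\bar z_\mu=-\alpha\nabla g(C\bar x_\mu)$, which gives the bound on $W$. Let
\[
\tilde x:=\nabla L_{\mu_n}(C^T\bar z_\mu)=\frac{\sum_iw_iX_i}{\sum_iw_i},\qquad
\xi:=\tilde x-\bar x_\mu=\frac{S_n}{\frac1n\sum_iw_i}.
\]
Then $H_{\mu_n}(\tilde x,\bar z_\mu)=0$ by \eqref{eq:zero}. Subtracting $G(\bar x_\mu,\bar z_\mu)=0$ and using Taylor's inequality, we find
\[
G(\tilde x,\bar z_\mu)=\alpha\big[g(C\tilde x)-g(C\bar x_\mu)-\ip{\nabla g(C\bar x_\mu)}{C\xi}\big]\le\frac{\alpha\ell}2\|C\xi\|^2 .
\]
Lemma~\ref{lem:gap} at $(\tilde x,\bar z_\mu)$ now gives
\[
\|\bar x_{n,\varepsilon}-\bar x_\mu\|\le\|\xi\|+R\sqrt{2\varepsilon+\alpha\ell\|C\xi\|^2}
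\le\big(1+R\|C\|\sqrt{\alpha\ell}\,\big)\|\xi\|+R\sqrt{2\varepsilon}.
\]
Since $\|\xi\|\le W\|S_n\|$, the result follows from \eqref{eq:var}.
\end{proof}

For $g=\frac12\|\cdot-b\|^2$ we have $\ell=1$ and $\|\nabla g(0)\|=\|b\|$. The expected error is then at most $Mn^{-1/2}+R\sqrt{2\varepsilon}$, where $M$ depends only on $R$, $\|C\|$, $\|b\|$ and $\alpha$. The bound in (C) is the sum of $DK_1/(\alpha\sigma\sqrt n)$, a positive multiple of $n^{-1/4}$, and a term like the last one in \eqref{eq:old}, with unspecified constants independent of $\mu$ and $n$. Since $\sigma\le\|C\|$, it follows on taking $DK_1=\alpha\|C\|M$ and $K$ as before.

To compare with \cite{KRCH}, take $\X=\operatorname{supp}\mu$ and put $\theta=R\|C\|\sqrt{\alpha\ell}$ and $c=2Re^{2R\|C\|\|\bar z_\mu\|}$. The bound \cite[(17)]{KRCH} is $(1+\theta^2)cn^{-1/2}+\theta R\sqrt{2\varepsilon}$. Ours is at most $(1+\theta)cn^{-1/2}+R\sqrt{2\varepsilon}$. The latter expression is the smaller for $\theta>1$ and the larger for $\theta<1$.

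The same rate holds without smoothness, with a constant that depends on the prior.

\begin{theorem}\label{thm:general}
Let $g$ be closed, proper and convex, let Assumption~\ref{ass} hold, and let $\lambda$ be as in Section~\ref{sec:as}. For all $n\ge1$ and $\varepsilon\ge0$,
\[
\E\|\bar x_{n,\varepsilon}-\bar x_\mu\|\le\frac{48R^3W}{\lambda\sqrt n}+R\sqrt{2\varepsilon},
\]
where the integral is taken over the samples for which an $\varepsilon$-reconstruction exists. For $\varepsilon>0$, one exists with probability at least $1-24R^2W/(\lambda\sqrt n)$.
\end{theorem}

\begin{proof}
The matrices $w_iY_iY_i^T$ have Frobenius norm at most $4R^2W$. The computation \eqref{eq:var} in that norm gives $\E\|A_n-A\|\le4R^2W/\sqrt n$, and hence $\E\tau_n\le12R^2W/(\lambda\sqrt n)$. The first claim follows from Lemma~\ref{lem:path}. The second follows from Markov's inequality for the event $\tau_n>\frac12$ and the observation after Theorem~\ref{thm:as}.
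\end{proof}

\begin{remark}
For general $g$, no rate is uniform in $\mu$. Take $\X=[-2,2]^2$ and $C=(0\ \ 1)$, and let $g$ be the convex indicator function of $\{0\}$. Given $n\ge2$, put $p=1/n$. Let $\mu$ be the law of $(\zeta,\,2p\zeta+B-p)$, where $\zeta$ is a uniform sign and $B$ is an independent Bernoulli variable with mean $p$. Assumption~\ref{ass} holds, and $\bar x_\mu=0$ because $\mu$ has mean zero. With probability $(1-p)^n(1-2^{1-n})\ge\frac18$, the support of $\mu_n$ is $\{(1,p),(-1,-3p)\}$. In that case $\mu_n$ also satisfies Assumption~\ref{ass}, and $\psi_{\mu_n}$ is finite only at $(\frac12,0)$. Thus $\|\bar x_{n,0}-\bar x_\mu\|=\frac12$.
\end{remark}

\end{document}
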